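# Which Expressivity Bounds Imply Generalization? A Dichotomy for Graph Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are usually classified by a combinatorial invariant that bounds their distinguishing power. We determine when such a bound implies generalization. Call a graph encoder *stable* if it is invariant under blow-ups and Lipschitz in the normalized adjacency matrix, with no assumption on its layers. Let $\mathcal C$ be a class of patterns closed under minors and under gluing at a vertex. We prove that the stable encoders bounded by homomorphism counts from $\mathcal C$ generalize uniformly over graphs of all sizes **if and only if $\mathcal C$ contains finitely many 2-connected graphs**. For 1-WL with any finite set of pattern counts, the sample complexity is independent of graph size and is a tower of height $\gamma^{-\Theta(1)}$ in the margin $\gamma$. For 2-WL it is $2^{\Theta(n^2)}$ on graphs with at most $n$ vertices, at a constant margin. The main tool is an exact repair theorem: after a blow-up and a small edit, every graph has one of boundedly many profiles of rooted pattern densities.

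## 1 Introduction

The expressivity of a GNN is measured by comparing it with an invariant $\lambda$, such as a Weisfeiler–Leman test or a vector of homomorphism counts. Li, Geerts, Kim and Wang (2025) proposed to study generalization through the same comparison. If $\lambda$ bounds an encoder $\phi$ in distinguishing power, then $\phi=f\circ\lambda$. They bound the generalization gap of $\phi$ using $\mathrm{Lip}(f)$ and a Wasserstein variance of $\lambda$. Their framework treats 1-WL, $\mathcal F$-WL, $k$-WL and homomorphism counts alike.

The bounding relation itself controls neither factor. A fine metric on the values of $\lambda$ makes $f$ Lipschitz but makes the variance large, since even 1-WL identifies almost all graphs (Babai et al., 1980). Under a coarse metric, $f$ need not be continuous. Some regularity of $\phi$ is therefore necessary, and a natural architecture-free choice is that small edits cause small changes in the output. We ask: (i) *does an expressivity bound then force generalization?* (ii) *If so, at what level of expressivity does it stop doing so?*

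**Present work.** We answer both questions.

- We prove that every graph can be blown up and slightly edited so that its rooted pattern densities *exactly* match one of boundedly many profiles. This holds for simple graphs and any finite set of patterns (Theorem 4.4).
- We deduce a size-independent margin bound, valid simultaneously for all stable encoders bounded by $\mathcal F$-WL. It requires no assumption on $f$, depth, width or precision (Theorem 5.1).
- We characterize the closed pattern classes for which such a bound exists, and show that its tower-type dependence on the margin is necessary (Theorem 5.3).
- We show that stable encoders bounded by 2-WL shatter $2^{\Omega(n^2)}$ graphs on at most $n$ vertices at a constant margin.

## 2 Related work

Morris et al. (2023) relate VC dimension to the number of graphs that 1-WL distinguishes. Franks et al. (2024) and Maskey et al. (2025) study when added expressivity helps. Li et al. (2025) build on the $k$-variance bound of Chuang et al. (2021). Zhang et al. (2026) study expressivity under edge noise.

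The closest generalization results are the covering-number bounds of Levie (2023), Rauchwerger et al. (2024) and Vasileiou et al. (2024). They derive continuity in a cut or tree distance from the Lipschitz constants of individual message-passing layers. We assume only end-to-end continuity in edit distance, under which the space of graphs is not totally bounded. Compactness must then come from the expressivity bound.

The closest combinatorial result is due to Hladký and Hng (2023), who approximate fractionally isomorphic graphons, in cut distance, by fractionally isomorphic graphs. That result concerns tree patterns. We treat arbitrary patterns and stay close to given graphs in edit distance. Erdős et al. (1979) prove that connected pattern densities vary independently, and Sah and Sawhney (2022) study exact global counts in random graphs. We need exact counts at every vertex. Dahan et al. (2026) study the WL dimension needed to distinguish graphs at large edit distance.

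Our proofs borrow several ideas. Lemma A.1 is a variant of the regular approximation lemma (Conlon and Fox, 2012). The parity gadgets adapt Cai et al. (1992) and Roberson (2022). The tower construction follows the layer-by-layer strategy of Gowers (1997) and Garbe and Hladký (2024), with an encoder modeled on the tree distance of Böker (2021). The lower bound for cycles was suggested by the non-separability of non-commutative Wasserstein space (Gangbo et al., 2022).

## 3 Preliminaries

**Graphs and distances.** Graphs are finite, simple and without features, and $\mathcal G$ is the set of all graphs. A *kernel* on a finite set $V$ is a symmetric function $V\times V\to[0,1]$. We identify a graph with its adjacency kernel. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ use the uniform probability measure, and
$$\|X\|_\square=\max_{S,T\subseteq V}\big|\mathbb E_{u,v}X(u,v)1_S(u)1_T(v)\big|.$$
A *blow-up* replaces each vertex by the same number of non-adjacent twins. The *edit distance* $\delta_1(G,H)$ is the infimum of $\|G^*-H^*\|_1$ over blow-ups $G^*,H^*$ placed on a common vertex set. The *cut distance* $\delta_\square$ is defined likewise. We write $\mathrm{tow}(x)$ for a tower of twos of height $\lceil x\rceil$.

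**Patterns.** A *block* is $K_2$ or a 2-connected graph. A class $\mathcal C$ is *closed* if it contains $K_2$ and is closed under minors and under gluing two members at a vertex. Examples are forests, outerplanar graphs, planar graphs and graphs of treewidth at most $k$. We write $\mathsf{Hom}_{\mathcal C}(G)$ for the vector of homomorphism counts from members of $\mathcal C$ to $G$.

**Graph encoders and WL.** An encoder is a graph invariant with values in a metric space. We write $\lambda\sqsubseteq\phi$, and say that $\lambda$ *bounds* $\phi$, if $\lambda(G)=\lambda(H)$ implies $\phi(G)=\phi(H)$. The test $\mathcal F$-WL is color refinement initialized with the rooted homomorphism counts of the patterns in $\mathcal F$ (Barceló et al., 2021). All WL tests are run to stability. We index them so that $k$-WL is equivalent to homomorphism counts from graphs of treewidth at most $k$ (Dvořák, 2010; Dell et al., 2018).

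## 4 Stable Graph Encoders: Key Properties

**Definition 4.1.** An encoder $\phi$ is *$L$-stable* if $d(\phi(G),\phi(H))\le L\sqrt{\delta_1(G,H)}$ for all $G,H$.

Equivalently, $\phi$ is unchanged by blow-ups and satisfies $d(\phi(G),\phi(H))\le L\|G-H\|_2$ for graphs on a common vertex set. Blow-up invariance holds for GNNs that use pattern densities and normalized aggregation.

An *equicoloring* is a partition of the vertices into classes $V_1,\dots,V_q$ of equal size. A *colored pattern* is a pair $P=(F,c)$ with $c:V(F)\to[q]$. For a kernel $B$, a root $r\in V(F)$ and $v\in V_{c(r)}$, its *rooted density* is
$$t_{P,r}(B)(v)=\mathbb E\Big[\prod_{ab\in E(F)}B(v_a,v_b)\ \Big|\ v_r=v\Big],$$
where the $v_a\in V_{c(a)}$ are independent and uniform.

**Definition 4.2.** Two graphs of the same order are *$k$-alike* if they have equicolorings with the same number of classes and the following property. For every colored block $P$ on at most $k$ vertices and every root $r$, the function $t_{P,r}$ is constant, with the same value in both graphs.

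**Lemma 4.3.** *Let $\mathcal F$ be a family of patterns whose blocks have at most $k$ vertices. Neither $\mathsf{Hom}_{\mathcal F}$ nor $\mathcal F$-WL distinguishes $k$-alike graphs.*

The relation $\lambda\sqsubseteq\phi$ says nothing about graphs whose counts are only approximately equal. The next theorem supplies exact equality. Proofs for this section are in Appendix A.

**Theorem 4.4 (Exact repair).** *For $k\ge2$ and $\varepsilon\in(0,1)$, there are $N\le\mathrm{tow}(C_k\varepsilon^{-2})$ and a map $\kappa:\mathcal G\to[N]$ with the following property. If $\kappa(G)=\kappa(H)$, or if $\delta_\square(G,H)\le1/N$, then there are $k$-alike graphs $G',H'$ with*
$$\delta_1(G,G')\le\varepsilon\qquad\text{and}\qquad\delta_1(H,H')\le\varepsilon.$$

For the encoders in the next statement, Lemma 4.3 gives $\phi(G')=\phi(H')$. The conclusion follows from the triangle inequality.

**Corollary 4.5.** *Let $\lambda$ be $\mathsf{Hom}_{\mathcal F}$ or $\mathcal F$-WL, with $\mathcal F$ as in Lemma 4.3. If $\phi$ is $L$-stable and $\lambda\sqsubseteq\phi$, then $d(\phi(G),\phi(H))\le2L\sqrt\varepsilon$ whenever $\kappa(G)=\kappa(H)$ or $\delta_\square(G,H)\le1/N$.*

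In particular, the expressivity bound upgrades stability to uniform continuity in the cut distance.

## 5 Generalization Analysis

Let $\mu$ be a distribution on $\mathcal G\times[K]$ and let $\mathcal S\sim\mu^m$. A predictor $\psi$ has margin $\rho_\psi(z,y)=\psi_y(z)-\max_{y'\ne y}\psi_{y'}(z)$. Let $R_\mu(\psi\circ\phi)$ be the probability of margin at most $0$, and let $\hat R_{\gamma,\mathcal S}(\psi\circ\phi)$ be the fraction of the sample with margin at most $\gamma$. Proofs for this section are in Appendix B.

### 5.1 Generalization bound

**Theorem 5.1.** *Let $\lambda$ be as in Corollary 4.5, let $0<\gamma\le LL'$, and put $N=\mathrm{tow}(C_k(LL'/\gamma)^4)$. For every $\mu$, with probability at least $1-\delta$,*
$$R_\mu(\psi\circ\phi)-\hat R_{\gamma,\mathcal S}(\psi\circ\phi)\le\sqrt{\frac{NK}{m}}+\sqrt{\frac{\log(1/\delta)}{2m}}$$
*simultaneously for all $L$-stable $\phi$ with $\lambda\sqsubseteq\phi$ and all $\psi$ with $\max_y\mathrm{Lip}(\rho_\psi(\cdot,y))\le L'$.*

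### 5.2 The dichotomy

**Definition 5.2.** Graphs $G_1,\dots,G_N$ are *$\gamma$-shattered under $\lambda$* if, for every $y\in\{\pm1\}^N$, some real-valued 1-stable $\phi$ with $\lambda\sqsubseteq\phi$ satisfies $y_i\phi(G_i)\ge\gamma$ for all $i$. The *margin dimension* $\dim_\gamma(\lambda)$ is the supremum of such $N$.

**Theorem 5.3 (Dichotomy).** *Let $\mathcal C$ be a closed class.*

*(a) If $\mathcal C$ contains finitely many 2-connected graphs, then there are $c,C>0$ such that, for all small $\gamma$,*
$$\mathrm{tow}(c\gamma^{-1/7})\le\dim_\gamma(\mathsf{Hom}_{\mathcal C})\le\mathrm{tow}(C\gamma^{-4}).$$
*The same holds for $\mathcal F$-WL, for every finite $\mathcal F$.*

*(b) Otherwise, $\dim_\gamma(\mathsf{Hom}_{\mathcal C})=\infty$ for $\gamma=10^{-8}$. If $\mathcal C$ contains all cycles, then $2^{\Omega(n^2)}$ graphs with at most $n$ vertices are $\gamma$-shattered.*

**Remarks.** The lower bounds apply to every learning algorithm. Take the uniform distribution on $N$ shattered graphs, with labels fixed independently at random. Every labeling is realized at margin $\gamma$, but the labels of unseen graphs are independent of the sample. The expected error after $m$ samples is therefore at least $(1-m/N)/2$. Moreover, with $\psi(z)=(z,-z)$, some admissible encoder has $\hat R_{\gamma,\mathcal S}=0$ and $R_\mu\ge1-m/N$. The exponent $n^2$ is optimal, since there are only $2^{O(n^2)}$ graphs on at most $n$ vertices.

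## 6 Case Studies

| Bounding encoder | Margin dimension at a small fixed margin |
|---|---|
| 1-WL | bounded, independently of graph size |
| $C_4$-WL, $K_4$-WL, any finite $\mathcal F$-WL | bounded, independently of graph size |
| Counts from graphs with no cycle longer than 4 | unbounded |
| Counts from outerplanar or planar graphs | $2^{\Theta(n^2)}$ |
| $k$-WL with $k\ge2$ | $2^{\Theta(n^2)}$ |

*(1) Counting distinguishable graphs does not detect the threshold.* Both 1-WL and 2-WL identify almost all graphs. Without stability, the encoders they bound have VC dimension $2^{\Theta(n^2)}$ in both cases. Stability removes the dependence on $n$ for 1-WL, while for 2-WL it can change only the constant in the exponent.

*(2) WL dimension does not detect it either.* The test $K_{k+2}$-WL separates graphs that $k$-WL cannot (Barceló et al., 2021; Neuen, 2024), yet it satisfies Theorem 5.1. Outerplanar counts are bounded by 2-WL and admit no such guarantee.

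## 7 Conclusion and limitations

For closed pattern classes, an expressivity bound forces stable encoders to generalize exactly when the blocks of the patterns have bounded size. Adding finitely many pattern counts always preserves this guarantee. Passing to a higher-order WL test destroys it.

The result identifies a threshold and does not give practical sample sizes, as the tower lower bound shows. The edit distance is normalized for dense graphs, and the repair theorem uses blow-ups. The lower bounds concern all stable encoders below a given invariant, so a particular higher-order architecture may still generalize. Our classification does not cover $k$-WL with $k\ge2$ and a fixed number of rounds.

## References

- Babai, Erdős, Selkow (1980). Random graph isomorphism. *SIAM J. Comput.*
- Barceló, Geerts, Reutter, Ryschkov (2021). Graph neural networks with local graph parameters. *NeurIPS.*
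- Böker (2021). Graph similarity and homomorphism densities. *ICALP.*
- Cai, Fürer, Immerman (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica.*
- Chuang, Mroueh, Greenewald, Torralba, Jegelka (2021). Measuring generalization with optimal transport. *NeurIPS.*
- Conlon, Fox (2012). Bounds for graph regularity and removal lemmas. *GAFA.*
- Dahan, Grohe, Neuen, Novotný (2026). Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584.
- Dell, Grohe, Rattan (2018). Lovász meets Weisfeiler and Leman. *ICALP.*
- Diestel (2017). *Graph Theory*, 5th edition.
- Dvořák (2010). On recognizing graphs by numbers of homomorphisms. *J. Graph Theory.*
- Erdős, Lovász, Spencer (1979). Strong independence of graphcopy functions. *Graph Theory and Related Topics.*
- Franks, Morris, Velingker, Geerts (2024). Weisfeiler–Leman at the margin. *ICML.*
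- Gangbo, Jekel, Nam, Shlyakhtenko (2022). Duality for optimal couplings in free probability. *Comm. Math. Phys.*
- Garbe, Hladký (2024). A tower lower bound for the degree relaxation of the regularity lemma. arXiv:2410.05023.
- Gowers (1997). Lower bounds of tower type for Szemerédi's uniformity lemma. *GAFA.*
- Grohe, Rattan, Seppelt (2022). Homomorphism tensors and linear equations. *ICALP.*
- Hladký, Hng (2023). Approximating fractionally isomorphic graphons. *European J. Combin.*
- Levie (2023). A graphon-signal analysis of graph neural networks. *NeurIPS.*
- Li, Geerts, Kim, Wang (2025). Towards bridging generalization and expressivity of graph neural networks. *ICLR*; arXiv:2410.10051.
- Maskey, Paolino, Jogl, Kutyniok, Lutzeyer (2025). Graph representational learning: When does more expressivity hurt generalization? arXiv:2505.11298.
- Morris, Geerts, Tönshoff, Grohe (2023). WL meet VC. *ICML.*
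- Neuen (2024). Homomorphism-distinguishing closedness for graphs of bounded treewidth. *STACS.*
- Rauchwerger, Jegelka, Levie (2024). Generalization, expressivity, and universality of graph neural networks on attributed graphs. arXiv:2411.05464.
- Roberson (2022). Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.
- Sah, Sawhney (2022). Local limit theorems for subgraph counts. *J. London Math. Soc.*
- Vasileiou, Finkelshtein, Geerts, Levie, Morris (2024). Covered Forest. arXiv:2412.07106.
- Xu, Mannor (2012). Robustness and generalization. *Machine Learning.*
- Zhang, Cucuringu, Dong (2026). Noisy isomorphism: Robust expressivity of graph neural networks. arXiv:2612.10158.

## A Proofs of Section 4

**Proof of Lemma 4.3.** Consider a connected rooted colored pattern with at least two blocks. It has an end-block whose non-cut vertices avoid the root. Averaging over those vertices gives a constant factor, the same in both graphs. By induction, and by multiplying over components, all rooted counts from $\mathcal F$ are the same function of the root's color in both graphs. This proves the claim for $\mathsf{Hom}_{\mathcal F}$.

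The densities of $K_2$ show that the two colorings are equitable with the same parameters. Hence, in every round, the $\mathcal F$-WL color is also the same function of the color class in both graphs. ∎

We prove Theorem 4.4 by making the rooted densities approximately constant, then exactly constant using real weights, and finally exactly constant in a simple graph. Throughout, $1/\varepsilon\ge4$ is an integer and $\eta=(\varepsilon/q)^{C_0}$, where $C_0=C_0(k)\ge1$ is chosen in Lemma A.3.

### A.1 Regularization

**Lemma A.1.** *There is $q_*\le\mathrm{tow}(C_k\varepsilon^{-2})$ with the following property. Let $G_1,G_2$ be graphs on one vertex set with $\|G_1-G_2\|_\square\le\varepsilon/(2q_*^2)$. After a blow-up, there are an equicoloring with $q\le q_*$ classes, a kernel $W$ that is constant on pairs of classes with values in $\varepsilon\mathbb Z$, and kernels $B_1,B_2$ such that, for all $i,v,c$,*
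$$\|G_i-B_i\|_1\le3\varepsilon,\qquad\|B_i-W\|_\square\le\eta,\qquad|\mathbb E_{u\in V_c}(B_i-W)(v,u)|\le\eta.\tag{1}$$

*Proof.* Write $G_{\mathcal P}$ for $G$ averaged over pairs of classes of a partition $\mathcal P$. Start with one class. Given an equicoloring $\mathcal P$ with $q\le q_*$ classes, put $\zeta=\eta^2/(8q^3)$, and obtain $W$ by rounding $(G_1)_{\mathcal P}$ to the nearest multiple of $\varepsilon$. Then $\|(G_i)_{\mathcal P}-W\|_1\le\varepsilon$ for both $i$. Let $\mathcal K_i$ be the set of kernels $B$ with $\|G_i-B\|_1\le2\varepsilon$. Stop if each $\mathcal K_i$ contains some $B_i$ with $\|B_i-W\|_\square\le\zeta$.

Suppose $\mathcal K_i$ does not. By the minimax theorem, a convex combination $g$ of functions $\pm1_{S\times T}$ satisfies $\langle g,B-W\rangle>\zeta$ for all $B\in\mathcal K_i$. By sampling, some average $g'$ of $\lceil\zeta^{-2}\rceil$ such functions has $\|g-g'\|_2\le\zeta$. Thus $\langle g',B-W\rangle>0$ on $\mathcal K_i$.

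Let $\mathcal Q$ refine $\mathcal P$ by the sampled sets. On each pair of classes of $\mathcal Q$, scale $G_i$ toward $0$ or toward $1$ until its mean equals $W$. The resulting kernel $B$ has $\langle g',B-W\rangle=0$, so $B\notin\mathcal K_i$. Therefore
$$\|(G_i)_{\mathcal Q}-W\|_1=\|G_i-B\|_1>2\varepsilon.$$
It follows that $\|(G_i)_{\mathcal Q}-(G_i)_{\mathcal P}\|_2>\varepsilon$. Passing to $\mathcal Q$ thus raises the energy $\sum_i\|(G_i)_{\mathcal P}\|_2^2$ by more than $\varepsilon^2$.

Blow up by $q'=8\varepsilon^{-2}q\,4^{\lceil\zeta^{-2}\rceil}$. Cut each class of $\mathcal Q$ into pieces of measure $1/q'$, and regroup the leftovers into further such pieces. The leftovers have measure at most $\varepsilon^2/8$, so the energy drops by at most $\varepsilon^2/2$. Since the energy lies in $[0,2]$, the process stops within $4\varepsilon^{-2}$ steps. Define $q_*$ by iterating $q\mapsto q'$ that many times. It satisfies the stated tower bound.

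On stopping, $\mathbb E_v|\mathbb E_{u\in V_c}(B_i-W)(v,u)|\le2q\zeta$ for each $c$. The vertices whose deviation exceeds $\eta/2$ for some $c$ therefore have measure at most $\eta/(2q)$. Replace their rows and columns in $B_i$ by those of $W$. This costs at most $\varepsilon$ in $\|\cdot\|_1$, does not increase $\|B_i-W\|_\square$, and changes each remaining deviation by at most $\eta/2$. ∎

### A.2 Parity frames

For blocks, write $F\prec F'$ if $F$ has fewer edges than $F'$, or equally many edges and more vertices.

Take a finite set of *gadgets* $i$, each with a block $F_i$. Greedily choose distinct labels $p_{i,a}\in\mathbb Z_M$, for $a\in V(F_i)$, such that all ordered pairs of distinct labels have distinct differences. The modulus $M$ can be polynomial in the number of labels. Let $\Xi_{i,a}$ be the set of sign vectors, indexed by the edges of $F_i$ at $a$, whose entries have product $1$. The *frame* of these gadgets is
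$$\Omega=\mathbb Z_M\times\prod_{i,a}\Xi_{i,a}.$$
A pair $\omega=(h,\xi)$, $\omega'=(h',\xi')$ lies in *channel* $(i,a,b)$ if $ab\in E(F_i)$ and $h'-h=p_{i,b}-p_{i,a}$. Its endpoints then have *roles* $a$ and $b$, and its *sign* is $\chi(\omega,\omega')=\xi_{i,a,ab}\,\xi'_{i,b,ab}$. Each pair lies in at most one channel. The reversed pair lies in $(i,b,a)$ and has the same sign.

Now let $F'$ be a block. Give its vertices points $\omega_w=(h_w,\xi_w)$, with $h_w$ fixed and $\xi_w$ independent and uniform. Let $E_i$ be a set of edges of $F'$ lying in channels of gadget $i$. For $e\in E(F_i)$, let $N_e$ count the edges of $E_i$ in the channels of $e$, and let $n(w,a,e)$ count those in which $w$ has role $a$. Call $E_i$ *balanced* if, for all $w$ and $a$, the parity of $n(w,a,e)$ is the same for every $e\ni a$.

**Lemma A.2.**

*(a) The permutations of $\Omega$ that preserve channels and signs act transitively.*

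*(b) The product of the signs of the edges in $\bigcup_iE_i$ has mean $1$ if every $E_i$ is balanced, and mean $0$ otherwise.*

*(c) If $E_i$ is balanced, all $N_e$ have the same parity. If also every $N_e\ge1$ and $F_i\not\prec F'$, then $E_i=E(F')$, and there is an isomorphism $\pi:F_i\to F'$ placing each edge $(\pi(a),\pi(b))$ in channel $(i,a,b)$.*

*Proof.* (a) Translations of $h$ preserve channels and signs. Next fix $i$, a cycle $C$ of $F_i$, and $h_0\in\mathbb Z_M$. For each $a\in C$, at every point with $h=h_0+p_{i,a}$, negate the two entries of $\xi_{i,a}$ indexed by edges of $C$. In any sign, both factors change or neither does. Any two edges of a 2-connected graph lie on a common cycle, so these maps move $\xi$ arbitrarily at any given $h$. For $F_i=K_2$, the sets $\Xi_{i,a}$ are singletons.

(b) On $\Xi_{i,a}$, the product of a set of entries has mean $1$ if that set is empty or full, and mean $0$ otherwise.

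(c) We have $N_e=\sum_wn(w,a,e)$ for either end $a$ of $e$. Since $F_i$ is connected, the parities agree. The further hypotheses give $|E(F')|\le|E(F_i)|$, so every $N_e=1$ and $E_i=E(F')$. By balance, a single vertex $\pi(a)$ has role $a$ in all edges at $a$. The map $\pi$ is a homomorphism that is bijective on edges, hence surjective on vertices. Since $F_i\not\prec F'$, we have $|V(F_i)|\le|V(F')|$, so $\pi$ is an isomorphism. ∎

### A.3 Correction with real weights

Fix $G,B,W$ on $V$ satisfying (1). List the colored blocks on at most $k$ vertices, up to isomorphism, as $P_1,\dots,P_J$, in an order extending $\prec$. For $P=(F,c)$, write $j=|V(F)|$.

Let $\Theta$ be the space of families of functions $\theta_{P,r}:V_{c(r)}\to\mathbb R$, with the supremum norm. Let $\mathcal Y\subseteq\Theta$ consist of the families $y$ such that

- $y_{P,\pi(r)}=y_{P,r}$ for every $\pi\in\mathrm{Aut}(P)$, and
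- the mean $\bar y_P$ of $y_{P,r}$ does not depend on $r$.

Rooted densities satisfy both conditions. Define
$$(D_Pz)_{r'}(v)=\sum_{\pi\in\mathrm{Aut}(P)}\sum_r\mathbb E\big[z_r(v_{\pi(r)})\mid v_{r'}=v\big],\qquad(R_Py)_r=\frac{y_{P,r}-(1-1/j)\bar y_P}{|\mathrm{Aut}(P)|}.$$
For each $\pi$, one summand of $D_P$ is evaluated at $v$ and the other $j-1$ are means. Hence $D_PR_Py=y_P$ for $y\in\mathcal Y$.

Take a frame $\Omega$, depending only on $k$ and $q$, with one gadget $i=(P,r)$ for each rooted colored block. Mark an edge $e_i$ at $r$. Define a symmetric function $Z_\theta$ on pairs of points of $V\times\Omega$ as follows. On a pair in channel $(i,a,b)$ whose $V$-coordinates have colors $c(a),c(b)$, it equals $\chi$. If $ab=e_i$, multiply this value by $\theta_{P,r}$ evaluated at the endpoint with role $r$. On all other pairs it is zero. For $\|\theta\|\le1$,
$$B_\theta=(1-2\varepsilon)B+\varepsilon+\varepsilon Z_\theta$$
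is a kernel with $|B_\theta-B|\le2\varepsilon$. Here and below, functions and colors are lifted to product sets by projection.

By Lemma A.2(a), the rooted densities of $B_\theta$ depend only on the $V$-coordinate of the root. They form a vector $T(\theta)\in\mathcal Y$. Let $T^W$ be the vector $T(0)$ computed with $W$ in place of $B$. Its components are rational constants that depend only on $k,\varepsilon,q$ and the $q\times q$ matrix of $W$.

**Lemma A.3.** *If $C_0(k)$ is large enough, then for every continuous map $E$ from the unit ball of $\Theta$ to $\mathcal Y$ with $\|E(\theta)\|\le\eta$, the equation $T(\theta)+E(\theta)=T^W$ has a solution.*

*Proof.* Expanding the products gives $T(\theta)=T(0)+D\theta+Q(\theta)$, where $D:\Theta\to\mathcal Y$ is linear, $\|D\|\le k^2$, and $\|Q(\theta)\|\le C_k\|\theta\|^2$.

To compute $(D\theta)_{P'}$, for $P'=(F',c')$, we may also average over the root's frame coordinate. A linear term uses exactly one marked edge, say from gadget $i=(P,r)$. If its mean is nonzero, all $N_e$ for that gadget are odd. By Lemma A.2(c), either $F\prec F'$, or the term comes from an isomorphism. In the second case the color restrictions force $P=P'$. Each automorphism has its channel constraints satisfied with probability $M^{1-j}$. Thus
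$$(D\theta)_P=\varepsilon^{|E(F)|}M^{1-j}D_P\theta_P+\text{terms from blocks that precede }F\text{ in }\prec.$$
Let $R$ act on component $P$ as $\varepsilon^{-|E(F)|}M^{j-1}R_P$. Chains in $\prec$ have length at most $k^3$, so $(DR-I)^{k^3}=0$ on $\mathcal Y$. Therefore $D^+=R(DR)^{-1}$ is a right inverse of $D$, with norm at most some $\Lambda=(q/\varepsilon)^{O_k(1)}$. This exponent does not depend on $C_0$.

We claim that $\|T(0)-T^W\|\le k^2q^2\eta$. Fix all frame coordinates and replace $B$ by $W$ one edge at a time, starting with the edges that avoid the root. For such an edge, every other factor lies in $[0,1]$ and involves at most one of its endpoints. Its replacement therefore costs at most $q^2\|B-W\|_\square$. Afterwards the expectation factors over the edges at the root, and each replacement costs at most $\eta$ by (1).

Put $\varrho=1/(2C_k\Lambda)\le1$. For large $C_0$, the continuous map
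$$\theta\mapsto D^+\big(T^W-T(0)-Q(\theta)-E(\theta)\big)$$
sends the ball of radius $\varrho$ into itself. Brouwer's theorem gives a fixed point, and applying $D$ yields the equation. ∎

### A.4 Exact correction in a simple graph

**Lemma A.4.** *There is an equicolored simple graph $G'$ with $\delta_1(G,G')\le7\varepsilon$ whose rooted block densities are exactly $T^W$.*

*Proof.* We reserve a sparse set of pairs, solve the real equations with these pairs in place, and round. The reserved pairs then remove the rounding error, one block at a time.

**Step 1: parameters.** Put $\nu_\ell=\frac13(10k)^{1-\ell}$ and $\rho=1+1/(2k^3)$. Choose $S$ with $\rho^{1-S}\le\nu_J/(4k)$. Take a second frame $\hat\Omega$, with modulus $\hat M$ and sign $\hat\chi$. It has a gadget $i=(P,r,u,s)$ for every $P$, root $r$, vertex $u\in V_{c(r)}$ and *scale* $s\in[S]$. Mark an edge $e_i$ of each gadget.

Let $\Delta$ be a common multiple of $4(k!)^2(|V||\Omega||\hat\Omega|)^k$ and the denominators of $T^W$. Put $m_\ell=\Delta^{J+1-\ell}$ and $m=m_1$. Let $\Gamma=\mathbb Z_m^{[k]\times\mathbb Z_m}$, with standard basis $\mathbf e_{a,\beta}$. We regard the vertices of each block as elements of $[k]$.

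Finally, let $d$ be sufficiently large in terms of everything above, and put
$$d_s=\lceil\rho^{s-S}d\rceil,\qquad n_s=2\lfloor2^{d_s/k^2}\rfloor.$$
Choose vectors $\mathbf x_{s,a,\alpha}\in\mathbb F_2^{d_s}$, for $a\in[k]$ and $\alpha\in[n_s]$, such that any $k^2$ of them are linearly independent. A greedy choice works because $(kn_s+1)^{k^2-1}<2^{d_s}$.

**Step 2: reserved pairs.** The new vertex set is
$$X=V\times\Omega\times\hat\Omega\times\mathbb F_2^d\times\Gamma,$$
with points $x=(v,\omega,\hat\omega,g,\hat g)$. A pair $(x,x')$ is *reserved* for gadget $i=(P,r,u,s)$, with label $(\alpha,\beta)$, if:

- $(\hat\omega,\hat\omega')$ lies in a channel $(i,a,b)$;
- $v,v'$ have colors $c(a),c(b)$, and an endpoint with role $r$, if there is one, has $V$-coordinate $u$;
- the first $d_s$ coordinates of $g'-g$ equal $\mathbf x_{s,b,\alpha}-\mathbf x_{s,a,\alpha}$;
- $\hat g'-\hat g=\mathbf e_{b,\beta}-\mathbf e_{a,\beta}$.

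The gadget and label are unique. From any point, at most a $2^{1-d_s/2}$ fraction of the pairs into any color class are reserved at scales $s$ or larger.

Each gadget has *switches* $\sigma_i:[n_s]\to\{\pm1\}$ and $\tau_i:\mathbb Z_m\to\{\pm1\}$. A reserved pair receives the value $(1+\hat\chi\,\sigma_i(\alpha)\tau_i(\beta))/2$ if $ab=e_i$, and $(1+\hat\chi)/2$ otherwise. These values are $0$ or $1$. Initially, take $\sum_\alpha\sigma_i(\alpha)=0$ and $\tau_i\equiv1$.

All kernels below are invariant under the symmetries of both frames and under translations of $\mathbb F_2^d\times\Gamma$. Their rooted densities therefore depend only on $v$ and lie in $\mathcal Y$.

**Step 3: rounding.** Give the unreserved pairs weight $B_\theta$. The densities are $T(\theta)+E(\theta)$, with $E$ continuous and $\|E(\theta)\|\le k^22^{1-d_1/2}\le\eta$. By Lemma A.3, choose $\theta$ so that they equal $T^W$.

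Take independent uniform $U_g\in[0,1]$ for $g\ne0$, and put $U_0=1$. Let $G_0$ join $x$ and $x'$ when $U_{g'-g}<B_\theta(x,x')$. Let $G'$ agree with $G_0$ except on reserved pairs, where it takes the values from Step 2. Both are simple graphs.

In one random placement of a rooted block, or in two independent placements, the differences $g'-g$ along the edges are distinct and nonzero with probability $1-O(2^{-d})$. Each density of $G'$ therefore has mean $T^W+O(2^{-d})$ and variance $O(2^{-d})$. The number of densities is independent of $d$. By Chebyshev's inequality, all are within $2^{-d/3}$ of $T^W$ with probability $1-o(1)$.

Since $G$ takes values in $\{0,1\}$, we also have $\mathbb E\|G_0-G\|_1\le5\varepsilon+2^{-d}$. By Markov's inequality, we can fix an outcome satisfying the density bounds and $\|G_0-G\|_1\le6\varepsilon$. For every setting of the switches, $\|G'-G\|_1\le7\varepsilon$.

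**Step 4: the effect of the switches.** Fix $P=(F,c)$. We claim that the switches of its gadgets do not affect the densities of earlier blocks in the list. We also claim that, up to a term independent of these switches, the densities of $P$ equal
$$2^{-|E(F)|}(\hat M|\Gamma|)^{1-j}D_Pz,\qquad z_r(u)=\sum_s2^{-d_s(j-1)}\Big(\sum_\alpha\sigma_i(\alpha)\Big)\Big(\sum_\beta\tau_i(\beta)\Big),\tag{2}$$
where $i=(P,r,u,s)$.

Let $P'=(F',c')$ be no later than $P$, so $F\not\prec F'$. In a placement of $F'$, fix all coordinates except the sign vectors of $\hat\Omega$, and expand the values of the reserved pairs. A term selects, for each gadget $i$, a set $E_i$ of edges that contribute their signs. By Lemma A.2(b), only terms with all $E_i$ balanced survive.

For a gadget $i$ of $P$, let $N_{e,\alpha}$ count the edges of $E_i$ in the channels of $e$ with first label $\alpha$. Let $C$ be a cycle of $F$. By balance, the edges of $E_i$ in the channels of $C$ have even degree at every vertex of $F'$. Summing their $g$-differences gives
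$$\sum_{a\in C}\sum_\alpha(N_{e_a,\alpha}+N_{e'_a,\alpha})\,\mathbf x_{s,a,\alpha}=0,$$
where $e_a,e'_a$ are the edges of $C$ at $a$. At most $k^2$ vectors occur, so every coefficient is even. Any two edges of $F$ lie on a common cycle. Hence, for each $\alpha$, the parity of $N_{e,\alpha}$ is independent of $e$. This is trivial for $F=K_2$. Reducing $\hat g$ modulo $2$ gives the same conclusion for the second label $\beta$.

The term depends on the switches of $i$ only if some $\alpha$ or some $\beta$ occurs an odd number of times on the marked edge. Then every $N_e\ge1$. By Lemma A.2(c) and the color restrictions, $P'=P$ and the term comes from an automorphism. Each $N_e$ is now $1$, so all edges have the same label $(\alpha,\beta)$. For a given automorphism and label, the constraints on the frame and group coordinates hold with probability $(\hat M2^{d_s}|\Gamma|)^{1-j}$. Summing these terms gives (2).

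**Step 5: divisibility.** Suppose every $\tau_i$ is invariant under the subgroup of $\mathbb Z_m$ of order $m_\ell$. We claim that every rooted colored block count in $G'$ is divisible by $m_\ell$.

The subgroup acts on $\Gamma$ by shifting the index $\beta$. This gives automorphisms of both $G'$ and $G_0$ that fix a root with $\hat g=0$. In each graph, the action is free on the homomorphisms that use a reserved pair, because it shifts that pair's label. The other homomorphisms are the same for the two graphs. The two counts are thus congruent modulo $m_\ell$. The count in $G_0$ is divisible by $|\Gamma|$, since $G_0$ ignores $\hat g$. This proves the claim.

The target counts are also divisible by $m_\ell$, because $m$ clears the denominators of $T^W$ and $m^2$ divides $|\Gamma|$. The error $y=T^W-t(G')\in\mathcal Y$ therefore satisfies
$$y_{P,r}(v)\in m_\ell\,(|X|/q)^{1-j}\,\mathbb Z.\tag{3}$$

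**Step 6: removing the error.** Process $P=P_\ell$ for $\ell=1,\dots,J$. Before step $\ell$ we maintain three conditions:

- the error vanishes on $P_1,\dots,P_{\ell-1}$;
- $\|y\|\le2^{-\nu_\ell d}$;
- every $\tau_i$ is invariant under the subgroup of order $m_\ell$.

They hold initially. Choose $s_0<S$ with $\nu_\ell d/(4k)\le d_{s_0}\le\nu_\ell d/k$. We alter only the gadgets of $P$ at scales $s>s_0$. Its other gadgets contribute zero to (2).

For each altered gadget, choose $\tau_i$ constant on the cosets of the subgroup of order $m_{\ell+1}$, with sum $2m_{\ell+1}$. This is possible because the number of cosets is even. Put $w_s=2^{-d_s(j-1)}$. By (2), it suffices to arrange, for all $r$ and $u$, that
$$\sum_{s>s_0}w_s\sum_\alpha\sigma_{(P,r,u,s)}(\alpha)=\frac{2^{|E(F)|}(\hat M|\Gamma|)^{j-1}}{2m_{\ell+1}}\,(R_Py)_r(u).\tag{4}$$
The operator $R_P$ introduces only the denominator $j\,|\mathrm{Aut}(P)|\,|V|/q$. Thus (3) and the choice of $\Delta=m_\ell/m_{\ell+1}$ place the right side of (4) in $2w_S\mathbb Z$. Its absolute value is $O(2^{-\nu_\ell d})$, which is at most $w_{s_0}$ for large $d$.

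Scale $s$ can contribute any even multiple of $w_s$ of absolute value at most $n_sw_s$. Moreover $n_sw_s\ge2w_{s-1}$, because $(d_s-d_{s-1})(j-1)\le d_s/(2k^2)+O(1)$. For $s=s_0+1,\dots,S$, subtract the nearest even multiple of $w_s$ from the current remainder. The new remainder has absolute value at most $w_s$ and stays in $2w_S\mathbb Z$. It is therefore zero at the end, which solves (4).

The error now vanishes on $P_\ell$, and earlier blocks are unaffected by Step 4. Every other density changes by at most $k^22^{1-d_{s_0}/2}$. For large $d$ the new error is at most $2^{-\nu_{\ell+1}d}$, so all three conditions persist. After step $J$ the error is zero. ∎

**Proof of Theorem 4.4.** Apply Lemma A.1 with $G_1=G_2=G$, and let $\kappa(G)$ record $q$ and the matrix of $W$. There are at most $q_*(1+1/\varepsilon)^{q_*^2}$ possible records. Take $N$ to be the larger of this number and $4q_*^2/\varepsilon$.

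If $\kappa(G)=\kappa(H)$, the two graphs have the same target $T^W$. If $\delta_\square(G,H)\le1/N$, Lemma A.1 applied to suitable blow-ups of $G$ and $H$ also gives a common target. Apply Lemma A.4 to each graph, and blow up the results to a common order. They are $k$-alike. Rescaling $\varepsilon$ finishes the proof. ∎

## B Proofs of Section 5

### B.1 Upper bounds

**Proof of Theorem 5.1.** We use the partition argument of Xu and Mannor (2012). Apply Corollary 4.5 with $\varepsilon=(\gamma/(2LL'))^2$, and partition $\mathcal G\times[K]$ by the value of $(\kappa(G),y)$. For every admissible $\psi\circ\phi$, the margin varies by at most $\gamma$ within each cell.

A cell containing a point of margin at most $0$ thus contains only points of margin at most $\gamma$. The gap is therefore bounded by the total variation distance between the true and empirical distributions on the $NK$ cells. By Cauchy–Schwarz, this distance has mean at most $\frac12\sqrt{NK/m}$. McDiarmid's inequality completes the proof. ∎

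For the upper bound in Theorem 5.3(a), note that every block of a member of $\mathcal C$ belongs to $\mathcal C$, so the blocks have bounded size. The same is clear for finite $\mathcal F$. Corollary 4.5 with $\varepsilon=\gamma^2/2$ shows that $\kappa$ is injective on every $\gamma$-shattered set.

### B.2 Reduction of the lower bounds

Let $d_\lambda(G,H)$ be the supremum of $|\phi(G)-\phi(H)|$ over real-valued 1-stable $\phi$ with $\lambda\sqsubseteq\phi$. This is a pseudometric. If $G_1,\dots,G_N$ have pairwise distances at least $2\gamma$, they are $\gamma$-shattered. Indeed,
$$\phi_y(G)=\min_i\big(\gamma y_i+d_\lambda(G,G_i)\big)$$
is 1-stable, is bounded by $\lambda$, and satisfies $\phi_y(G_i)=\gamma y_i$.

Every sufficiently large 2-connected graph contains $C_t$ or $K_{2,t}$ as a topological minor (Diestel, 2017, Proposition 9.4.2). A closed class with infinitely many 2-connected members therefore contains all cycles or all graphs $K_{2,t}$. Sections B.3 and B.4 treat these cases and prove Theorem 5.3(b).

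Every closed class contains all trees, so $\mathsf{Hom}_{\mathcal C}$ bounds 1-WL, as does $\mathcal F$-WL. The lower bound in (a) thus follows from the case of 1-WL, treated in Section B.5.

### B.3 Classes containing all cycles

**An invariant.** Let $A$ and $D$ be the adjacency and degree matrices of a graph. For $\ell\ge3$, the trace of $D^{a_1}A\cdots D^{a_\ell}A$ counts homomorphisms from a cycle with pendant leaves. The trace of $D^a$ counts homomorphisms from a star. All these patterns lie in $\mathcal C$.

Suppose two graphs, with matrices $(A,D)$ and $(A',D')$, have equal $\mathsf{Hom}_{\mathcal C}$. By interpolation, there is a polynomial $p$ divisible by $x^3$ with $p(A)=A$ and $p(A')=A'$. Substituting it shows that the traces of all words agree, including words with one or two factors $A$.

The Specht–Wiegmann theorem states that two tuples of real symmetric matrices are simultaneously orthogonally similar if the traces of all words in them agree (see Grohe et al., 2022). Thus $(A,D)$ and $(A',D')$ are simultaneously orthogonally similar.

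**The encoders.** Put $b=200$ and $\beta=\binom b2$, and let $s$ be large. For $i\in[b]$, let $g_i:\mathbb R\to[0,1]$ be a $20b$-Lipschitz function that equals $1$ within $1/(20b)$ of the point $(i+(b-1)/2)/(2b)$, and vanishes at distance at least $1/(10b)$ from it. For an array $Y=(Y_{ij})_{i<j}$ of $s\times s$ sign matrices and an $n$-vertex graph $G$, define
$$\phi_Y(G)=\frac1{ns}\max_{U_1,\dots,U_b}\sum_{i<j}\big\langle g_i(D/n)\,A\,g_j(D/n),\ U_iY_{ij}U_j^\top\big\rangle.$$
The inner product is the Frobenius one, and the $U_i\in\mathbb R^{n\times s}$ have operator norm at most $1$.

This value is invariant under simultaneous orthogonal similarity, so $\mathsf{Hom}_{\mathcal C}\sqsubseteq\phi_Y$. It is invariant under blow-ups, which conjugate all the matrices $g_i(D/n)Ag_j(D/n)/n$ by one isometric embedding. We have $\|U_iY_{ij}U_j^\top\|_F\le s$, and the normalized degree functions of $G$ and $H$ differ by at most $\|G-H\|_2$ in $L^2$. Hence $\phi_Y$ is $\beta(1+40b)$-stable.

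**The graphs.** The graph $G_Y$ has independent sets $V_1,\dots,V_b,V'_1,\dots,V'_b$, each of size $s$. For $i<j$, join $V_i$ to $V_j$ at the positive entries of $Y_{ij}$. Join $V_i$ completely to $V'_1,\dots,V'_i$.

Call $Y$ *good* if every $Y_{ij}$ has operator norm at most $s/10$ and all row and column sums at most $s/(5b)$ in absolute value. A uniformly random $Y$ is good with probability $1-o(1)$. For good $Y$, the degrees in $V_i$ are within $s/10$ of $(i+(b-1)/2)s$, a half-integer multiple of $s$. The degrees in the primed sets are integer multiples of $s$. Hence $g_i(D/n)$ is the coordinate projection onto $V_i$.

Let $\mathbf J$ be the all-ones matrix. For good $Y,Y'$ we obtain
$$\phi_Y(G_{Y'})=\frac1{4bs^2}\max_U\sum_{i<j}\langle\mathbf J+Y'_{ij},\,U_iY_{ij}U_j^\top\rangle,$$
where the $U_i$ are now $s\times s$ contractions. The terms with $\mathbf J$ total at most $\beta s^2/10$ in absolute value. Taking $U_i=I$ gives $\phi_Y(G_Y)\ge0.9\beta/(4b)$.

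Fix $Y$ and $U$, and let $Y'$ be uniformly random. By Hoeffding's inequality, $\sum_{i<j}\langle Y'_{ij},U_iY_{ij}U_j^\top\rangle$ exceeds $\beta s^2/4$ with probability at most $e^{-\beta s^2/32}$. The contractions have a $1/8$-net in operator norm of size at most $17^{s^2}$. Passing to this net changes the sum by at most $\beta s^2/4$. Its maximum is therefore at most $\beta s^2/2$, except with probability
$$17^{bs^2}e^{-\beta s^2/32}\le e^{-55s^2}.$$

Sample $2\lceil e^{s^2}\rceil$ independent arrays. With positive probability, at least half are good and this estimate holds for all ordered pairs. Distinct good arrays then satisfy $\phi_Y(G_{Y'})\le0.6\beta/(4b)$, so
$$d_{\mathsf{Hom}_{\mathcal C}}(G_Y,G_{Y'})\ge\frac{0.3}{4b(1+40b)}>2\cdot10^{-8}.$$
This gives at least $e^{s^2}$ shattered graphs on $400s$ vertices. ∎

### B.4 Classes containing all $K_{2,t}$

Let $s_G(u,v)=|N(u)\cap N(v)|/n$, including the case $u=v$. For $r\ge1$, define
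$$\Phi_r(G)=\max_\pi\mathbb E_{u,v}\,\pi(u,v)s_G(u,v),$$
where $\pi:V\times V\to[0,r]$ has all row and column means equal to $1$. Averaging $\pi$ over twins shows that $\Phi_r$ is blow-up invariant. Moreover,
$$|s_G(u,v)-s_H(u,v)|\le\mathbb E_w|G-H|(u,w)+\mathbb E_w|G-H|(v,w),$$
so $\Phi_r$ is 2-stable.

We show that $\mathsf{Hom}_{\mathcal C}\sqsubseteq\Phi_r$. Suppose $G$ and $H$ have equal counts. Let $\mathcal A$ be the span of the rooted counts of connected members of $\mathcal C$, viewed as functions on $V(G)\sqcup V(H)$. By gluing, $\mathcal A$ is a unital algebra. It therefore consists of the functions constant on the cells of some partition. Each function in $\mathcal A$ has the same sum over $G$ and over $H$, so each cell has equally many vertices in the two graphs.

Gluing a pattern to one hub of $K_{2,t}$ and rooting at the other shows that $\mathcal A$ is preserved by
$$f\mapsto\sum_us(\cdot,u)^tf(u),$$
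where $u$ ranges over the same graph as the root. This also holds for $t=0$, by equality of sums. By interpolation, $s^t$ may be replaced by the indicator of any value of $s$.

Let the *type* of $(v,u)$ consist of the two cells and the value $s(v,u)$. The number of pairs of a given type in a row, or in a column, depends only on its cell and is the same in both graphs. Averaging a feasible $\pi$ over each type thus preserves feasibility and the objective, and the averaged function transfers to the other graph. Hence $\Phi_r(G)=\Phi_r(H)$.

Take Paley graphs $G_i$ of prime orders $p_i\equiv1\pmod4$, with $p_1\ge29$ and $p_{i+1}\ge10p_i$. Their values of $s$ lie in $[0.48,0.5]$ on the diagonal and are at most $1/4$ elsewhere. The diagonal choice of $\pi$ gives $\Phi_{p_i}(G_i)\ge0.48$. For $j>i$, a feasible $\pi$ on $G_j$ puts mass at most $1/10$ on the diagonal, so $\Phi_{p_i}(G_j)\le0.275$. These infinitely many graphs have pairwise distance at least $0.1$. ∎

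### B.5 The tower lower bound for 1-WL

**The graphs.** We describe graphs with rational vertex weights $w$ summing to $1$. Replacing vertices by proportionally many twins turns them into ordinary graphs. Degrees are normalized by total weight.

Let $t$ be large, and put $\eta=1/(100t)$, $n_1=t^5$ and $n_{\ell+1}=2^{\lfloor\sqrt{n_\ell}\rfloor}$. Take layers $V_1,\dots,V_t$, where $V_\ell$ has $n_\ell$ equally weighted vertices of total weight $w_0=1/(8t)$.

By Hoeffding's inequality and a union bound, there are sign matrices $\Sigma_\ell$ on $V_{\ell+1}\times V_\ell$ with the following property. All row means, column means, and normalized inner products of two distinct rows or two distinct columns are at most $\eta$ in absolute value. Join consecutive layers with adjacency matrix $(1+\Sigma_\ell)/2$.

Add an independent auxiliary set of weight $7/8$. By joining each layer vertex to a suitable part of it, we can prescribe any rational degree in $[1/4,3/4]$. Auxiliary vertices have degree at most $1/8$. Choose $n_1+t$ such degree values, at least $1/(4t^5)$ apart. Assign one to each vertex of $V_1$ and one to each intermediate layer. Assign the last two to the vertices of $V_t$ according to a word $z\in\{0,1\}^{V_t}$. Call the resulting graph $G_z$.

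Let $z$ range over a code of size $2^{\Omega(n_t)}\ge\mathrm{tow}(\Omega(t))$ and relative distance at least $1/4$.

**The encoders.** Let $S$ assign to each vertex of $G$ a probability vector on the weighted vertex set of $G_z$. Define $\phi_z(G)$ as the minimum over $S$ of
$$\mathbb E_v\sum_yS(v,y)\,|\deg_G(v)-\deg_{G_z}(y)|+\mathbb E_v\sum_x\Big|\mathbb E_uG(v,u)S(u,x)-\sum_yS(v,y)G_z(y,x)w(x)\Big|.\tag{5}$$
This is 2-Lipschitz in $\|\cdot\|_1$. Averaging over an equitable partition of $G$ commutes with its adjacency matrix, so averaging $S$ does not increase (5). For $S$ constant on cells, (5) depends only on the normalized parameters of the partition. Hence $\phi_z$ is bounded by 1-WL, blow-up invariant and 2-stable. The identity assignment gives $\phi_z(G_z)=0$.

**Separation.** Let $z'\ne z$, and let $S$ attain $\vartheta=\phi_z(G_{z'})$. We may take $S$ constant on twins. Put $e_\ell=1-\mathbb E_{v\in V_\ell}S(v,v)$.

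By the first term of (5), the total weight sent between vertices of different degrees, at least one of them a layer vertex, is at most $\nu=4t^5\vartheta$. In particular,
$$e_1\le\nu/w_0,\qquad e_t\ge1/4-\nu/w_0.$$
Multiply the expression inside the second absolute value of (5) by $\Sigma_\ell(v,x)$. Sum over $x\in V_\ell$ and average over $v\in V_{\ell+1}$. The result has absolute value at most $\vartheta/w_0$, and it is a difference of two parts.

In the first part, vertices $u\notin V_\ell$ contribute at most $\nu$. By the column estimates, the rest is within $w_0\eta$ of $\frac{w_0}2(1-e_\ell)$. In the second part, vertices $y\notin V_{\ell+1}$ contribute at most $\nu$. By the row estimates, the rest is within $w_0\eta$ of $\frac{w_0}2(1-e_{\ell+1})$. Therefore
$$e_{\ell+1}\le e_\ell+4\eta+O(t^6\vartheta).$$
Summing over $\ell$ gives $1/4\le0.04+O(t^7\vartheta)$, so $\vartheta=\Omega(t^{-7})$.

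We have found $\mathrm{tow}(\Omega(t))$ graphs at pairwise distance $\Omega(t^{-7})$ in $d_{1\text{-WL}}$. Taking $t$ to be a small constant multiple of $\gamma^{-1/7}$ completes the proof of Theorem 5.3. ∎
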